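# On the Exact Algorithmic Stability of $\mathcal L_\infty$ Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2021) showed that adversarial training can be as unstable as general non-smooth optimization, and argued that the $\mathcal L_\infty$ attack is especially harmful. Their lower bound uses a specially designed loss, while their remedy is analyzed mainly for ordinary linear models. This paper asks how unstable $\mathcal L_\infty$ adversarial training of a linear classifier actually is. For $T$ gradient steps of size $\eta$ on $n$ samples, we show that the uniform argument stability has order $\eta T/n+\eta+\eta^{3/2}\sqrt T$. This rate lies strictly between the smooth rate $\eta T/n$ and the non-smooth rate $\eta T/n+\eta\sqrt T$. The upper bound is dimension-free. The lower bound holds for logistic regression and also matches in the attack strength. As a result, $n^{5/4}$ iterations are necessary and sufficient where the non-smooth theory requires $n^2$. The same exponents hold for every polyhedral attack norm.

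## 1 Introduction

Adversarial training is a standard defense against small input perturbations (Goodfellow et al., 2015; Madry et al., 2018), and it is most often run with an $\mathcal L_\infty$ attack. The inner maximization makes the training loss non-smooth, which affects how strongly the output depends on a single training sample. This dependence, the algorithmic stability, bounds the generalization gap (Bousquet and Elisseeff, 2002) and calibrates the noise in private learning (Bassily et al., 2020).

For convex Lipschitz losses there are two benchmark rates. With smoothness, replacing one sample moves the output by $O(\eta T/n)$ (Hardt et al., 2016). Without it, an additional term $\eta\sqrt T$ appears (Bassily et al., 2020).

Xing et al. (2021) constructed an adversarial training problem with the second rate. They then proposed noise injection and justified it for linear models, including the logistic and smooth hinge losses. Their Remark 4 argues that $\mathcal L_\infty$ training is less stable than $\mathcal L_2$ training because its loss is non-smooth on a larger set. They give no lower bound for these linear models. One would therefore like to know how much stability an $\mathcal L_\infty$ attack really costs a linear classifier.

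The answer is neither of the two benchmarks. Let $R=\epsilon\sqrt d$ be the Euclidean length of an $\mathcal L_\infty$ attack of strength $\epsilon$. We prove the following.

- Unmodified adversarial training has stability $O(\eta T/n+\eta R\sqrt{1+\eta T})$ for $R=O(1)$, in every dimension (Theorem 1). The previous bounds on the second term were $\eta\sqrt T$ and $\eta RT$.
- For gradient descent on the logistic loss, this is tight in $n,T,\eta$ and $R$ simultaneously, until the bound reaches a constant (Theorem 2). The lower bound does not depend on how the attacker breaks ties.
- The upper bound survives projection onto a ball, for logistic regression with any sampling scheme and for gradient descent with any smooth margin loss (Theorem 3).
- The term $\eta^{3/2}\sqrt T$ is the exact cost of every polyhedral attack norm in dimension at least two, up to constants depending on the norm. This also gives the exact rate of SGD (Theorem 4).

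## 2 Related Works

**Stability of adversarial training** Xiao et al. (2022) treated the adversarial loss as approximately smooth. In our notation, they bounded the additional instability by $O(\eta RT)$ and gave a lower bound $\Omega(\eta R\sqrt T)$ over the whole approximately smooth class. Our upper bound is below that lower bound, so it cannot follow from approximate smoothness. Wang et al. (2024) gave data-dependent bounds that retain a term linear in $\eta T$. Xiao et al. (2024) removed the additional term by switching to a Moreau envelope algorithm. We keep the algorithm unchanged.

**Linear classifiers under attack** Kanai et al. (2021) showed that the $\mathcal L_2$ adversarial logistic loss is smooth away from the origin, and that the $\mathcal L_\infty$ loss is smooth inside each orthant. Hayes (2020) and Feng and Paudice (2026) studied weights that oscillate around zero under $\mathcal L_\infty$ attacks. The latter used these oscillations to bound the training loss from below. They also drive our lower bounds, which concern the distance between two runs.

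**Discontinuous dynamics** Under a coordinatewise "strengthened one-sided Lipschitz" condition, Euler's method for differential inclusions has error $O(\eta)$ rather than $O(\sqrt\eta)$ (Lempio and Veliov, 1998; Baier and Farkhi, 2017). This is the closest precursor of Theorem 1. Those estimates grow exponentially in $\eta T$ when the one-sided constant is positive, and convexity does not make that constant vanish. The regime of interest here is $\eta T\approx\sqrt n$.

Our potential function for general polytopes is inspired by the perceptron cycling theorem (Block and Levin, 1970; Amaldi and Hauser, 2005) and by the invariant regions of Adler et al. (2005). Sharifnassab et al. (2020) proved a related sensitivity bound for piecewise linear potentials. These systems have no curvature, and the growing term in our rate comes from the interaction of curvature with kinks.

## 3 Stability of $\mathcal L_\infty$ adversarial training

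Section 3.1 describes the setting, Section 3.2 gives the matching bounds, and Section 3.3 treats projection. All proofs are in Appendix A.

### 3.1 Notations

**Adversarial training** We write $\|\cdot\|$ for the Euclidean norm and $B_2(0,r)$ for the Euclidean ball of radius $r$.

**Assumption 1.** *The data satisfy $\|x\|\le1$ and $y\in\{\pm1\}$. The clean loss is $\phi(-yx^\top\theta)$, where $\phi$ is convex, $0\le\phi'\le1$, and $\phi'$ is $\beta$-Lipschitz. Attacks range over a compact convex set $K=-K\subset B_2(0,R)$. With $L=1+R$ and $B=\beta L^2$, the learning rate satisfies $\eta\le1/(4B)$.*

This covers the smooth hinge loss and the logistic loss $\phi(s)=\log(1+e^s)$. For the latter, $\beta=1/4$ and $\phi'$ is the sigmoid $\sigma$. The $\mathcal L_\infty$ attack is $K=[-\epsilon,\epsilon]^d$ with $R=\epsilon\sqrt d$. The regime $R=O(1)$ is the one in which the perturbation is at most comparable in length to the features.

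Put $z=yx$ and $h(\theta)=\max_{u\in K}u^\top\theta$. Let $u(\theta)$ be a maximizer, chosen by any fixed Borel rule. Then $-yu(\theta)$ is an exact attack. The adversarial loss is $\phi(\ell_z(\theta))$ and the gradient at the attacked sample is $g_z(\theta)$, where
$$\ell_z(\theta)=h(\theta)-z^\top\theta,\qquad g_z(\theta)=\phi'(\ell_z(\theta))\,(u(\theta)-z).$$
The fast gradient sign method (FGSM) is the choice $u(\theta)=\epsilon\,\mathrm{sign}(\theta)$ with $\mathrm{sign}(0)=0$. Training iterates
$$\theta_{t+1}=\Pi_r\Big(\theta_t-\eta\sum_{i=1}^np_{t,i}\,g_{z_i}(\theta_t)\Big),\qquad \theta_0\in B_2(0,r).$$
Here $\Pi_r$ projects onto $B_2(0,r)$, and $r=\infty$ means no projection. Each $p_t$ is a probability vector chosen independently of the data. It is uniform for gradient descent (GD), and it is the indicator of an independent uniform index for SGD.

**Uniform argument stability (UAS)** Let $S\sim S'$ be datasets that differ only in the first sample. Run the algorithm on both with the same $\theta_0$ and the same $(p_t)$. Denote the iterates by $\theta_t,\theta_t'$, and put $\Delta_t=\theta_t-\theta_t'$. The UAS is the supremum of $\mathbb E\|\Delta_T\|$ over $S\sim S'$ and $\theta_0$. We also write
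$$P_T=2L\eta\sum_{t<T}p_{t,1}.$$
For GD and SGD, $\mathbb EP_T=2L\eta T/n$, which is the stability bound for smooth losses.

### 3.2 Upper and lower bound

**Theorem 1.** *Under Assumption 1, with the $\mathcal L_\infty$ attack and $r=\infty$, every pair $S\sim S'$ and every sequence $(p_t)$ satisfy*
$$\|\Delta_T\|\le P_T+2\eta R\sqrt{1+4B\eta T}.$$

For example, take one pass of SGD with $T=n$, $\eta=n^{-1/2}$ and constant $R$. The earlier bounds do not tend to zero, whereas Theorem 1 gives $O(n^{-1/4})$. The next theorem shows that no term can be improved.

**Theorem 2.** *Take the logistic loss, and let $n\ge3$, $T\ge2$, $0<\eta\le1/4$, $0<R\le1/2$ and $1\le r\le\infty$. There are a dimension $d\le\eta T+5$, a strength $\epsilon\le R/\sqrt d$, datasets $S\sim S'$ and a nonempty open set of initializations with the following property. From almost every initialization in this set, both GD runs have a unique optimal $\mathcal L_\infty$ attack at every step, and*
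$$\|\Delta_T\|\ge c\,\min\Big\{1,\ \frac{\eta T}{n}+\eta R\sqrt{1+\eta T}\Big\},$$
*where $c>0$ is an absolute constant.*

In the main construction, the run on $S$ rests near a global minimizer at which the loss is smooth. An arbitrarily small change of one sample pushes many weights just below zero, and the attack kicks them back up. They then fall at slightly different speeds and are kicked again, never returning to rest together before time $T$. The resulting bias of order $\eta R$ steadily moves one further weight, along which the loss has curvature of order $1/(\eta T)$.

**Remark 1.** *For the $\mathcal L_2$ attack of strength $\epsilon$, an elementary argument gives $\|\Delta_T\|\le P_T+4\eta\epsilon$ (Appendix A.1). At a common constant Euclidean attack length, the $\mathcal L_\infty$ rate is therefore strictly larger when $1/\eta\ll T\ll\eta n^2$. For classifiers, this confirms the ordering proposed in Remark 4 of Xing et al. (2021) and gives the size of the gap.*

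### 3.3 The role of projection

Xing et al. (2021) keep the parameter in a ball. Projection is usually harmless in stability proofs because it does not increase Euclidean distance. Our proof measures distance in a different way, so a separate argument is needed.

**Theorem 3.** *Under Assumption 1 with the $\mathcal L_\infty$ attack, let $R\le1$, $\eta\le1/4$ and $1\le r<\infty$. There is a constant $C$, depending only on $\beta$, such that the following hold.*

*(a) For the logistic loss and any $(p_t)$,*
$$\|\Delta_T\|\le C\big(P_T+e^{2r}\eta R\sqrt{1+\eta T}\big).$$

*(b) For any $\phi$ and GD,*
$$\|\Delta_T\|\le C\big(\eta T/n+\eta\sqrt R+\eta R\sqrt{\eta T}\big).$$

*(c) For any $\phi$ and any $(p_t)$,*
$$\|\Delta_T\|\le C\big(P_T+\eta R\sqrt{1+\eta T}+\eta^2RT/r\big).$$

The usual balance between optimization error and stability takes $\eta T=\sqrt n$ and asks for a UAS of order $n^{-1/2}$. The non-smooth bound then requires $T=n^2$, a choice that Xing et al. (2021) considered impractical. The true requirement is as follows.

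**Corollary 1.** *Consider logistic regression with FGSM, in the worst case over $d$ and $\epsilon\sqrt d\le1/2$. Let $\eta T=\sqrt n$, with $\eta$ below a small absolute constant. For GD with any fixed $r\in[1,\infty]$, and for SGD with $r=\infty$, the UAS is $O(n^{-1/2})$ if and only if $T=\Omega(n^{5/4})$. This many iterations also suffice for SGD with any fixed finite $r\ge1$.*

The lower bound for SGD comes from Theorem 4 below.

## 4 Understanding the rate

### 4.1 Source of instability

The difference of two gradients splits into a part due to curvature and a part due to the change of attack.

**Lemma 1.** *Fix $\theta,\theta'$ and a probability vector $p$. Put $\Delta=\theta-\theta'$, $a_i=\phi'(\ell_{z_i}(\theta))$ and $a_i'=\phi'(\ell_{z_i}(\theta'))$. Then*
$$\sum_ip_i\big(g_{z_i}(\theta)-g_{z_i}(\theta')\big)=s+D,$$
*where $D\in2K$, and $E:=s^\top\Delta$ satisfies*
$$\sum_ip_i(a_i-a_i')^2\le\beta E,\qquad \|s\|^2\le BE.$$
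*If $K$ is a polytope, then $D$ is a nonnegative combination of edge directions $v$ of $K$ with $v^\top\Delta\ge0$.*

For the cube, the lemma says that $D_j\Delta_j\ge0$ and $|D_j|\le2\epsilon$. So the attack can enlarge $|\Delta_j|$ only up to the level $2\eta\epsilon$. In other words, the step $\Delta\mapsto\Delta-\eta D$ does not increase
$$\Psi(X)=\sum_{j=1}^d\max\{X_j^2,(2\eta\epsilon)^2\}.\tag{1}$$

More generally, call $\Psi$ a *potential of radius $\rho$* if
$$\Psi(X)=\max_{W\in\mathcal W}\{\mathrm{dist}(X,W)^2+c_W\},$$
where $\mathcal W$ is a finite family of subspaces containing $\{0\}$, and the constants satisfy $c_{\{0\}}=0$, $c_W\ge0$ and $\max_Wc_W=\rho^2$. The function (1) is a potential of radius $2\eta R$: take the coordinate subspaces, with $c_W=(2\eta\epsilon)^2\dim W$.

**Lemma 2.** *In the setting of Lemma 1, let $\Psi$ be a potential of radius $\rho\ge2\eta R$ with $\Psi(\Delta-\eta D)\le\Psi(\Delta)$. Then*
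$$\Psi(\Delta-\eta D-\eta s)\le\Psi(\Delta)-\tfrac12\eta E+4B\eta\rho^2.$$

Lemma 2 explains the exponent. The attack creates discrepancies of size $\eta R$ but cannot accumulate them. Curvature creates no discrepancy, but it transfers existing ones to other coordinates, after which the attack can create new ones. This costs $O(\eta^3R^2)$ in the potential per step, compared with $O(\eta^2)$ in the general non-smooth analysis.

**Remark 2.** *Only the splitting is used. Hence Theorem 1 also holds, with $R=\lambda\sqrt d$, for subgradient descent on any convex, $L$-Lipschitz, $B$-smooth loss plus the penalty $\lambda\|\theta\|_1$. There $s$ is the difference of the smooth gradients, and $\|s\|^2\le BE$ is co-coercivity.*

### 4.2 Polyhedral attacks

Now let $K$ be the ball of any polyhedral norm. Examples are the $\mathcal L_1$ attack and an attack with both an $\mathcal L_1$ and an $\mathcal L_\infty$ budget. Let $V$ be the set of unit edge directions of $K$, with both orientations. Let $\mathcal W$ be the family of subspaces spanned by subsets of $V$, and define
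$$\varsigma=\min\{\mathrm{dist}(v,W):W\in\mathcal W,\ v\in V\setminus W\}\in(0,1].$$

**Lemma 3.** *There is a potential $\Psi$ of radius $2\eta R(4/\varsigma)^d$ such that $\Psi(\Delta-\eta D)\le\Psi(\Delta)$ for all $\Delta,D$ as in Lemma 1.*

**Theorem 4.** *Let Assumption 1 hold, let $K$ be a polytope with nonempty interior, and let $r=\infty$.*

*(a) For every $S\sim S'$ and every $(p_t)$,*
$$\|\Delta_T\|\le P_T+2(4/\varsigma)^d\,\eta R\sqrt{1+4B\eta T}.$$

*(b) Take the logistic loss, $d\ge2$ and $R\le1/2$. Suppose that the attacker uses the midpoint whenever the set of optimal attacks is an edge, as FGSM does. There is $\eta_K>0$ such that, for $\eta\le\eta_K$ and $1\le\eta T\le n$, the UAS is*
$$\Theta_K\Big(\frac{\eta T}n+\eta^{3/2}\sqrt T\Big)\ \text{ for GD},\qquad \Theta_K\Big(\frac{\eta T}n+\min\Big\{1,\frac Tn\Big\}\eta^{3/2}\sqrt T\Big)\ \text{ for SGD}.$$

Thus no fixed polyhedral attack produces the $\eta\sqrt T$ rate for these classifiers. For the cube, Theorem 1 shows in addition that the constant does not grow with the dimension.

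## 5 Conclusion

An $\mathcal L_\infty$ attack does reduce the stability of linear classifiers, but by much less than the general non-smooth theory predicts. The exact cost is $\eta R\sqrt{1+\eta T}$, and its exponents are shared by all polyhedral attacks. Our lower bounds concern the sensitivity of the parameters. They do not imply overfitting, which for linear classifiers can also be controlled by uniform convergence (Yin et al., 2019).

Several questions remain. For SGD, our lower bound is proved without projection and does not match in $R$. We do not know whether the last term of Theorem 3(c) is needed. Least squares regression is not covered, because its kinks depend on the data.

## A Proofs

### A.1 Upper bounds without projection

Let $\Psi$ be a potential of radius $\rho$. Then $\Psi(X)\ge\|X\|^2$ and $\Psi(0)=\rho^2$. Also, $\sqrt\Psi$ is a maximum of 1-Lipschitz functions, so it is 1-Lipschitz.

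Given $X$, choose a subspace $W$ attaining $\Psi(X)$, and let $X^\flat$ be the projection of $X$ onto $W^\perp$. For all $Y$,
$$\Psi(Y)\ge\Psi(X)+2(Y-X)^\top X^\flat,\qquad \|X-X^\flat\|\le\sqrt{c_W}\le\rho,\qquad X^\top X^\flat\ge0.\tag{2}$$
The first inequality follows from the convexity of $\mathrm{dist}(\cdot,W)^2$. The second follows from $\|X^\flat\|^2+c_W\ge\|X\|^2$.

*Proof of Lemma 1.* For $\lambda\in[0,1]$, let $u_\lambda=u(\theta'+\lambda\Delta)$, and put $\bar u=\int_0^1u_\lambda\,d\lambda$. Since $u_\lambda$ is a subgradient of $h$,
$$\bar u\in K,\qquad \bar u^\top\Delta=h(\theta)-h(\theta').\tag{3}$$
With $a=\sum_ip_ia_i$ and $a'=\sum_ip_ia_i'$, define
$$s=\sum_ip_i(a_i-a_i')(\bar u-z_i),\qquad D=a(u_1-\bar u)+a'(\bar u-u_0).$$
These sum to the gradient difference. By (3) and the assumptions on $\phi'$,
$$E=\sum_ip_i(a_i-a_i')\big(\ell_{z_i}(\theta)-\ell_{z_i}(\theta')\big)\ge\frac1\beta\sum_ip_i(a_i-a_i')^2\ge\frac{\|s\|^2}{B}.$$
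Moreover, $D=au_1-a'u_0-(a-a')\bar u$ lies in $(a+a'+|a-a'|)K\subset2K$.

Suppose that $K$ is a polytope. Let $\mathcal C$ be the closed convex cone generated by its edge directions $v$ with $v^\top\Delta\ge0$. Let $Q$ be a face of $K$, and let $Q^+$ and $Q^-$ be the faces of $Q$ on which $u\mapsto u^\top\Delta$ is largest and smallest.

Any vertex of $Q$ is joined to any vertex of $Q^+$ by an edge path along which $u^\top\Delta$ does not decrease: follow the simplex method, then move inside $Q^+$. Taking convex combinations gives $Q^+-Q\subset\mathcal C$. Likewise $Q-Q^-\subset\mathcal C$.

If $\theta'+\lambda\Delta$ exposes the face $Q$, then slightly larger values of $\lambda$ expose $Q^+$, and slightly smaller values expose $Q^-$. The exposed face changes only finitely often, so $u_{\lambda_2}-u_{\lambda_1}\in\mathcal C$ whenever $\lambda_1<\lambda_2$. Integrating gives $u_1-\bar u\in\mathcal C$ and $\bar u-u_0\in\mathcal C$. Hence $D\in\mathcal C$. $\square$

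*Proof of Lemma 2.* Put $X=\Delta-\eta D-\eta s$. By the hypothesis and (2),
$$\Psi(\Delta)\ge\Psi(X+\eta s)\ge\Psi(X)+2\eta\,s^\top X^\flat.$$
Since $\eta\|D\|\le\rho$, we have $\|\Delta-X^\flat\|\le2\rho+\eta\|s\|$. Using $\eta B\le1/4$,
$$s^\top X^\flat\ge E-\eta\|s\|^2-2\rho\|s\|\ge\tfrac34E-2\rho\sqrt{BE}\ge\tfrac14E-2B\rho^2.\qquad\square$$

*Proof of Lemma 3.* Put $\delta=2\eta R$, $\rho_0=0$, and $\rho_k=(4/\varsigma)^k\delta$ for $k\ge1$. Then $\rho_k+\delta\le\varsigma\rho_{k+1}/2$. Use the family $\mathcal W$ of Section 4.2 with $c_W=\rho_{\dim W}^2$.

Let $X=\Delta-\eta D$, and let $W$, of dimension $k$, attain $\Psi(X)$. By (2), $\|\Delta-X^\flat\|\le\rho_k+\delta$. For $v\in V\setminus W$, comparing $W$ with $W+\mathbb Rv$ gives
$$\frac{(v^\top X^\flat)^2}{\mathrm{dist}(v,W)^2}=\mathrm{dist}(X,W)^2-\mathrm{dist}(X,W+\mathbb Rv)^2\ge\rho_{k+1}^2-\rho_k^2\ge\tfrac34\rho_{k+1}^2.$$
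Therefore $|v^\top X^\flat|>\rho_k+\delta\ge|v^\top(\Delta-X^\flat)|$. So $v^\top X^\flat$ and $v^\top\Delta$ are nonzero and have the same sign. For $v\in W$ we have $v^\top X^\flat=0$.

Thus every $v\in V$ with $v^\top\Delta\ge0$ satisfies $v^\top X^\flat\ge0$. Lemma 1 gives $D^\top X^\flat\ge0$, and (2) gives $\Psi(\Delta)\ge\Psi(X)$. $\square$

*Proof of Theorems 1 and 4(a).* Use the potential (1) or the potential of Lemma 3, respectively. Apply Lemma 1 to $\theta_t,\theta_t'$ and the samples of $S$. This gives
$$\Delta_{t+1}=\Delta_t-\eta D_t-\eta s_t+\zeta_t,\qquad \zeta_t=\eta p_{t,1}\big(g_{z_1'}(\theta_t')-g_{z_1}(\theta_t')\big),$$
where $\|\zeta_t\|\le2L\eta p_{t,1}$. By Lemma 2 and the Lipschitz property of $\sqrt\Psi$,
$$\sqrt{\Psi(\Delta_{t+1})}\le\sqrt{\Psi(\Delta_t)+4B\eta\rho^2}+\|\zeta_t\|.$$
The map $x\mapsto\sqrt{x^2+4B\eta\rho^2}$ is increasing and 1-Lipschitz on $[0,\infty)$. Induction therefore yields $\sqrt{\Psi(\Delta_t)}\le\rho\sqrt{1+4B\eta t}+P_t$. $\square$

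*Proof of Remark 1.* For $\theta\ne\theta'$, the vector $\bar u=(\|\theta\|u_1+\|\theta'\|u_0)/(\|\theta\|+\|\theta'\|)$ also satisfies (3). Using it in the proof of Lemma 1 gives $D=c(u_1-u_0)$ for some $c\in[0,1]$. For the Euclidean ball,
$$(u_1-u_0)^\top\Delta\ge\frac{\|\theta\|+\|\theta'\|}{2\epsilon}\|u_1-u_0\|^2.$$

If $\|\Delta\|\ge2\eta\epsilon$, this gives $D^\top\Delta\ge\eta\|D\|^2$. Then $\Delta-2\eta D$ and $\Delta-2\eta s$ both have norm at most $\|\Delta\|$, and so does their average. Otherwise, $\|\Delta-\eta s-\eta D\|\le\|\Delta\|+2\eta\epsilon\le4\eta\epsilon$. Hence $\|\Delta_{t+1}\|\le\max\{\|\Delta_t\|,4\eta\epsilon\}+\|\zeta_t\|$, with or without projection. $\square$

### A.2 Upper bounds with projection

*Proof of Theorem 3.* Use the potential (1), so $\rho=2\eta R$. Let $U=\max_{t\le T}\sqrt{\Psi(\Delta_t)}\ge\rho$. The claimed bounds increase with $T$, so we may assume that this maximum is attained at $T$ and bound $U$. Write $P=P_T$.

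Let $G_t,G_t'$ be the averaged gradients used by the two runs. Put $Y_t=\theta_t-\eta G_t$ and $Y_t'=\theta_t'-\eta G_t'$. Lemma 2 gives $\Psi(\Delta_t-\eta D_t-\eta s_t)\le2U^2$, and hence also
$$\Psi(Y_t-Y_t')\le\Psi(\Delta_t)-\tfrac12\eta E_t+4B\eta\rho^2+4U\|\zeta_t\|+\|\zeta_t\|^2.\tag{4}$$

**One projection.** Write $Y_t=(1+\nu)\theta_{t+1}$ with $\nu=(\|Y_t\|/r-1)_+$. Put $O_t=(\|Y_t\|^2-r^2)_+=r^2(2\nu+\nu^2)$, and define $\nu',O_t'$ likewise. Then $|O_t-O_t'|\ge2r^2|\nu-\nu'|$. With $\bar\theta=(\theta_{t+1}+\theta_{t+1}')/2$,
$$Y_t-Y_t'-\Delta_{t+1}=\tfrac{\nu+\nu'}2\Delta_{t+1}+(\nu-\nu')\bar\theta.$$
Both $\nu$ and $\|\theta_{t+1}\|$ are nondecreasing in $\|Y_t\|$, so $(\nu-\nu')\bar\theta^\top\Delta_{t+1}\ge0$. Applying (2) at $X=\Delta_{t+1}$ gives
$$\Psi(\Delta_{t+1})\le\Psi(Y_t-Y_t')+2\rho r|\nu-\nu'|\le\Psi(Y_t-Y_t')+\frac\rho r|O_t-O_t'|.\tag{5}$$

**Summing the projections.** We argue as for the queueing recursion of Lindley (1952). We have $\|Y_t\|^2=\|\theta_{t+1}\|^2+O_t$, and both summands are nondecreasing in $\|Y_t\|$. Thus
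$$\big|\|\theta_{t+1}\|^2-\|\theta_{t+1}'\|^2\big|+|O_t-O_t'|=\big|\|Y_t\|^2-\|Y_t'\|^2\big|.$$
Expanding the right side and telescoping gives
$$\sum_{t<T}|O_t-O_t'|\le\sum_{t<T}\Big(2\eta\,|G_t^\top\theta_t-G_t'^\top\theta_t'|+2L\eta^2\|G_t-G_t'\|\Big).\tag{6}$$
By Lemma 1, $\|G_t-G_t'\|\le2R+\sqrt{BE_t}+2Lp_{t,1}$.

Next, $g_z(\theta)^\top\theta=\phi'(\ell_z(\theta))\ell_z(\theta)$. For $|\ell|,|\ell'|\le Lr$, write $\phi(\ell)-\phi(\ell')=a''(\ell-\ell')$ with $a''$ between $a=\phi'(\ell)$ and $a'=\phi'(\ell')$. Then
$$|a\ell-a'\ell'-\phi(\ell)+\phi(\ell')|=|(a-a'')\ell+(a''-a')\ell'|\le Lr|a-a'|.$$
Let $F_t=\sum_ip_{t,i}\,\phi\circ\ell_{z_i}$, computed on $S$. The last display and Lemma 1 give
$$|G_t^\top\theta_t-G_t'^\top\theta_t'|\le|F_t(\theta_t)-F_t(\theta_t')|+r\sqrt{BE_t}+2Lrp_{t,1}.$$
Put $\Gamma=\eta\sum_{t<T}|F_t(\theta_t)-F_t(\theta_t')|$. Since $L\le2$ and $2L\eta\le1\le r$, (6) yields
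$$\frac\rho r\sum_{t<T}|O_t-O_t'|\le\frac{2\rho\Gamma}r+3\rho\eta\sum_{t<T}\sqrt{BE_t}+3\rho P+4\rho^2\eta T.$$
Sum (4) and (5) over $t$, and use $3\rho\sqrt{BE_t}\le E_t/4+9B\rho^2$. This gives
$$U^2+\frac\eta4\sum_{t<T}E_t\le\rho^2\big(1+(13B+4)\eta T\big)+7UP+P^2+\frac{2\rho\Gamma}r.\tag{7}$$
Each part now follows by bounding $\Gamma$ and solving this quadratic inequality for $U$.

**Part (a).** On $[-2r,2r]$, the logistic loss satisfies $\phi'\le(1+e^{2r})\phi''$. Hence $|\phi(\ell)-\phi(\ell')|\le(1+e^{2r})|a-a'|$, and Lemma 1 gives $\Gamma\le\eta e^{2r}\sum_t\sqrt{E_t}$. Now use $2\rho e^{2r}\sqrt{E_t}\le E_t/4+4e^{4r}\rho^2$ in (7).

**Part (b).** For GD, $F_t=F$ is the empirical adversarial risk on $S$. Let $d_t=\theta_{t+1}-\theta_t$. Convexity and Lemma 1 give the approximate descent inequality (cf. Xiao et al., 2022)
$$F(\theta_{t+1})\le F(\theta_t)+G_t^\top d_t+B\|d_t\|^2+2R\|d_t\|.$$
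For $\vartheta\in B_2(0,r)$, convexity gives $F(\theta_t)\le F(\vartheta)+G_t^\top(\theta_t-\vartheta)$. The projection satisfies $(\eta G_t+d_t)^\top(\theta_{t+1}-\vartheta)\le0$. Combining these with $2\eta R\|d_t\|-\|d_t\|^2/4\le4\eta^2R^2$, we obtain
$$\eta\big(F(\theta_{t+1})-F(\vartheta)\big)\le\tfrac12\|\theta_t-\vartheta\|^2-\tfrac12\|\theta_{t+1}-\vartheta\|^2+4\eta^2R^2.$$

Continue both runs beyond time $T$. For $t<T$, sum this inequality over $M$ steps from time $t$, with $\vartheta\in\{\theta_t,\theta_t'\}$:
$$\frac1M\sum_{k=1}^MF(\theta_{t+k})\le\min\{F(\theta_t),F(\theta_t')\}+\frac{U^2}{2\eta M}+4\eta R^2.$$
The two empirical risks differ by at most $2Lr/n$ on the ball. So the same bound holds for the average of $F(\theta'_{t+k})$, with an extra term $4Lr/n$.

Add the two bounds and sum over $t<T$. Shifting the index by $k$ changes $\sum_{t<T}F(\theta_t)$ by at most $2Lrk$, and likewise for the other run. Therefore
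$$\Gamma\le TU^2/M+8\eta^2R^2T+2rP+2\eta Lr(M+1).$$
With $M=\lceil U\sqrt{T/(\eta r)}\rceil$, we get
$$\rho\Gamma/r=O\big(\rho U\sqrt{\eta T}+\rho^2\eta T+\rho P+\eta^2R\big).$$
Substituting this into (7) proves (b).

**Part (c).** Use $\Gamma\le\eta TLU$ in (7). $\square$

### A.3 Lower bounds

The loss is logistic throughout. Each sample is described by $z$, which is realized as $(x,y)=(z,1)$. We use that $\sigma$ is $1/4$-Lipschitz and that $\sigma'\ge1/5$ on $[-1/2,1/2]$. To prove a lower bound that is a sum of two terms, it suffices to give an example for each term.

**The term $\eta T/n$.** Let $v_0$ be a vertex of $K$, exposed by a unit vector $e$. Let all samples of $S$ equal $v_0$, and take $z_1'=v_0+e/2$ and $\theta_0=b_0e$ with $0<b_0\le1/2$. The run on $S$ does not move. The other run has the form $b_te$ with $b_t$ nondecreasing, and it gains at least $\eta p_{t,1}/6$ per step until it reaches 1. Thus
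$$\|\Delta_T\|\ge\tfrac16\min\{3,Z\},\qquad Z=\eta\sum_{t<T}p_{t,1}.\tag{8}$$
For GD, $Z=\eta T/n$. For SGD with $\mathbb EZ=\eta T/n\le1$, we have $\mathbb EZ^2\le2\mathbb EZ$. Since $\min\{3,Z\}\ge Z-Z^2/12$, it follows that $\mathbb E\|\Delta_T\|=\Omega(\eta T/n)$.

*Proof of Theorem 2.* The bound (8), with $d=1$ and $\theta_0\in(0,1/2)$, handles the first term. For the second, replace $R$ by $\min\{R,(\eta^3T)^{-1/2}\}$. We may then assume $\eta^3R^2T\le1$, and must show $\|\Delta_T\|\ge c\,\eta R\sqrt{1+\eta T}$. We analyze the unprojected runs and check at the end that they stay in the unit ball.

**Data.** Set
$$m=\lceil\eta T\rceil+3,\quad d=m+1,\quad \epsilon=\frac R{\sqrt d},\quad k=\eta\epsilon,\quad \alpha=\frac1{8\sqrt m},\quad \mu=\frac1{8\sqrt{1+\eta T}}.$$
Let $\omega_j=1+(j-\frac12)/m$ and $w=(\alpha\omega_1,\dots,\alpha\omega_m,-\mu)$, so that $\|w\|\le1/2$.

Every sample has the form $z_i=\epsilon\mathbf 1-\xi_iw$. Among $\xi_2,\dots,\xi_n$, take $\lfloor(n-1)/2\rfloor$ equal to $1$, as many equal to $-1$, and any remaining one equal to $0$. At least half of all samples then have $\xi_i=\pm1$. Take $\xi_1=0$ in $S$ and $\xi_1=\gamma$ in $S'$, where $\gamma>0$ is sufficiently small. Constants in $O(\cdot)$ terms below may depend on $n,T,\eta,R$.

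For $\theta$ with no zero coordinate, put $q=2\epsilon\sum_j\max\{-\theta_j,0\}$ and $v=w^\top\theta$. Then $\ell_{z_i}(\theta)=q+\xi_iv$, and a GD step is
$$\theta\mapsto\theta-\eta\kappa w+k(1+e)\mathbf 1\{\theta<0\},\tag{9}$$
where the indicator is coordinatewise and
$$\kappa=\frac1n\sum_i\xi_i\sigma(q+\xi_iv),\qquad 1+e=\frac2n\sum_i\sigma(q+\xi_iv).$$
Suppose $q+|v|\le1/2$. The mean value theorem and the identity $\sigma(v)+\sigma(-v)=1$ give
$$\kappa=\chi v+\frac{\xi_1}n\sigma(q+\xi_1v)\ \text{ for some }\chi\in[\tfrac1{10},\tfrac14],\qquad |e|\le\frac q2+\gamma.\tag{10}$$

**Initialization.** Take $\delta>0$ sufficiently small relative to $\gamma$. The point $\theta^*=\delta(1,\dots,1,\alpha\sum_j\omega_j/\mu)$ has positive coordinates and satisfies $w^\top\theta^*=0$. Let $\mathcal O$ be an open ball centered at $\theta^*$ and contained in the positive orthant.

On $\mathcal O$, a step on $S$ moves $\theta$ part of the way to its projection onto $w^\perp$. The run on $S$ therefore stays in $\mathcal O$, and $\|\theta_t\|=O(\delta)$.

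On each open orthant, the update for $S'$ is smooth and has an invertible Jacobian, since the Hessian has norm at most $B<1/\eta$. So preimages of null sets are null. By induction, almost every $\theta_0\in\mathcal O$ has a trajectory with no zero coordinate, and hence with unique optimal attacks. Fix such a $\theta_0$. From now on, $\kappa_t,e_t,q_t,v_t$ refer to the run on $S'$.

By (10), $\kappa_0=\gamma/(2n)+O(\delta)$. So $\theta_1'=O(\gamma)$, its first $m$ coordinates are negative, and its last coordinate is positive. Since $v_1=-\eta\kappa_0\|w\|^2+O(\delta)$, we also have $0<\kappa_1=O(\gamma)$. Hence $\theta_2'=(k,\dots,k,0)+O(\gamma)$.

**Rescaling.** Define
$$x_{j,t}=\frac{\theta'_{t,j}}k\ \ (j\le m),\qquad \tau_t=\frac{\alpha\eta}k\sum_{s<t}\kappa_s,\qquad H_t=\frac1m\sum_{j\le m}\omega_jx_{j,t}-\frac{\tau_t}{1+\eta T}.$$
As long as $\tau$ is nondecreasing, the last coordinate stays positive, and (9) gives
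$$x_{j,t}=-\omega_j\tau_t+\sum_{s<t}(1+e_s)1\{x_{j,s}<0\}+O(\gamma),\qquad \theta'_{t,d}=\frac{k\sqrt m\,\tau_t}{\sqrt{1+\eta T}}+O(\gamma).\tag{11}$$
In particular, $v_t=\alpha kmH_t+O(\gamma)$. Whenever (10) applies, it follows that
$$\tau_{t+1}-\tau_t=\eta\chi_tH_t/64+O(\gamma).\tag{12}$$

**The motion does not stop.** We prove by induction on $t\in\{2,\dots,T\}$ that
$$0\le\tau_s-\tau_{s-1}\le\frac\eta{100}\ \ (1\le s\le t),\qquad -\frac\eta{50}\le x_{j,s}\le1.01\ \ (0\le s\le t,\ j\le m).\tag{13}$$
This holds for $t=2$. Assume it for $t$. For $s\le t$, we then have $\tau_s\le\eta T/100$, $|H_s|\le2.02$, $q_s\le\eta^2R^2/25$ and $|v_s|\le0.04$. So (10) applies, and $|e_s|\le\eta^2R^2/40\le1/2560$.

Let $N_j\ge1$ be the number of times $s<t$ with $x_{j,s}<0$. By (11) and $x_{j,t}\le1.01$, we have $N_j\le2+\eta T/40$. Since $\eta^3R^2T\le1$,
$$|x_{j,t}-(N_j-\omega_j\tau_t)|\le\tfrac1{1280}+\tfrac1{1600}+O(\gamma)\le0.002.$$

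We claim that
$$\frac1m\sum_j|x_{j,t}|\ge0.051.\tag{14}$$
If $\tau_t\le1/6$, this follows from $N_j-\omega_j\tau_t\ge2/3$. Otherwise $\tau=\tau_t$ lies in $[1/6,m/2]$, and we use
$$\frac1m\sum_j\cos(2\pi\omega_j\tau)=\cos(3\pi\tau)\,\frac{\sin(\pi\tau)}{m\sin(\pi\tau/m)}\le\frac23.$$
Indeed, this expression is nonpositive on $[1/6,1/2]$, and it is at most $1/(m\sin\frac{\pi}{2m})\le2/3$ on $[1/2,m/2]$. Since $\mathrm{dist}(y,\mathbb Z)\ge(1-\cos2\pi y)/(2\pi)$, the average of $|N_j-\omega_j\tau|$ is at least $1/(6\pi)>0.053$. This proves (14).

Now $\omega_jx_{j,t}\ge|x_{j,t}|-3\eta/50$. Hence
$$H_t\ge0.051-0.015-0.01=0.026.$$
By (12),
$$\eta/25000\le\tau_{t+1}-\tau_t\le\eta/100.\tag{15}$$
A positive $x_{j,t}$ therefore decreases by at most $\eta/50$, and a negative one moves into $[0.98,1.01]$. This proves (13) for $t+1$.

**Conclusion.** We have $\eta R/2\le k\sqrt m\le\eta R$. By (11) and (13),
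$$\|\theta_t'\|\le1.01\eta R+\eta R\sqrt{\eta T}/100+O(\gamma)<1,$$
so projection is never active.

By (14), $\|\Delta_T\|\ge0.05k\sqrt m$, which suffices when $\eta T\le1$. When $\eta T>1$, (15) gives $\tau_T\ge\eta(T-2)/25000\ge(1+\eta T)/10^5$. The last coordinate in (11) then gives $\|\Delta_T\|\ge c\,\eta R\sqrt{1+\eta T}$. $\square$

*Proof of Theorem 4(b).* The upper bounds follow from part (a). For SGD, note that $\Delta_T=0$ unless the first sample is drawn, an event of probability at most $\min\{1,T/n\}$. By (8), only the lower bound for the second term remains.

Choose an edge $[v_0-\lambda e_1,v_0+\lambda e_1]$ of $K$, where $e_1$ is a unit vector and $0<\lambda\le1/2$. Let $e_2\perp e_1$ be a unit vector that exposes exactly this edge. There is $\eta_K\le1/16$ such that, for $\theta=ae_1+be_2$ with $|a|\le\eta_K$ and $b\ge1/2$,
$$h(\theta)=v_0^\top\theta+\lambda|a|,\qquad u(\theta)=v_0+\lambda\,\mathrm{sign}(a)e_1.$$

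Put $\mu=\lambda/(4\sqrt{\eta T})$. Let all samples of $S$ equal $z=v_0+\mu e_2$. Take $z_1'=z+\gamma e_1$ with $\gamma>0$ sufficiently small, and start at $\theta_0=e_2/2$. The $O(\gamma)$ terms below are uniform over the sampling sequences.

The run on $S$ is $b_te_2$, where $b_{t+1}=b_t+\eta\mu\sigma(-\mu b_t)$. The run on $S'$ is $a_te_1+b_t'e_2$. With $\ell_t=\lambda|a_t|-\mu b_t'$ and $k_t=\eta\lambda\sigma(\ell_t)$, it satisfies
$$a_{t+1}=a_t-k_t\,\mathrm{sign}(a_t)+O(\gamma),\qquad b'_{t+1}=b_t'+\eta\mu\sigma(\ell_t)+O(\gamma).$$
By induction, for $t\le T$,
$$b_t,b_t'\in[\tfrac12,\tfrac12+\mu\eta t],\quad |a_t|\le0.55\eta\lambda,\quad |\ell_t|\le\tfrac18,\quad 0.46\eta\lambda\le k_t\le0.54\eta\lambda.$$
These bounds also justify using the formulas for $h$ and $u$ at every step.

Let $t_0$ be the first time with $p_{t_0,1}>0$. Then $0<a_{t_0+1}=O(\gamma)$. We claim that $a_t\ne0$ for all $t_0<t\le T$.

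Otherwise, let $t+2$ be the first later time at which $a$ vanishes. Then $|a_{t+1}|=k_{t+1}+O(\gamma)$, so $t>t_0$ and $a_t\ne0$. Hence $\big||a_t|-k_t\big|=k_{t+1}+O(\gamma)$. Since $|a_t|\le0.55\eta\lambda$, this forces
$$|a_t|=k_t-k_{t+1}+O(\gamma)\le0.08\eta\lambda+O(\gamma).\tag{16}$$
It follows that $\ell_{t+1}-\ell_t\ge0.38\eta\lambda^2-\eta\mu^2-O(\gamma)\ge\eta\lambda^2/4$. Then $k_{t+1}-k_t\ge\eta^2\lambda^3/20$, so (16) makes $|a_t|$ negative for small $\gamma$. This contradiction proves the claim.

Consequently, $|a_t|+|a_{t+1}|\ge0.45\eta\lambda$ for $t_0<t<T$. By the mean value theorem, there are $\chi_t\in[1/5,1/4]$ with
$$b'_{t+1}-b_{t+1}=(1-\eta\mu^2\chi_t)(b_t'-b_t)+\eta\mu\lambda\chi_t|a_t|+O(\gamma).$$
Any product of at most $T$ of the factors $1-\eta\mu^2\chi_t$ is at least $1-\eta T\mu^2/4\ge1/2$. Since $T\ge16$, on the event $t_0<T/2$ we obtain
$$b_T'-b_T\ge\frac{\eta\mu\lambda}{10}\sum_{t<T}|a_t|-O(\gamma)\ge c\,\lambda^3\eta^{3/2}\sqrt T$$
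for an absolute constant $c>0$. This event always occurs for GD. For SGD, its probability is at least $1-e^{-T/(2n)}\ge\frac13\min\{1,T/n\}$. $\square$

*Proof of Corollary 1.* When $\eta T=\sqrt n$, we have $\eta T/n=n^{-1/2}$ and $\eta\sqrt{1+\eta T}\asymp n^{3/4}/T$. Sufficiency follows from Theorems 1 and 3(a). Necessity for GD follows from Theorem 2.

For SGD, apply Theorem 4(b) to the square with $R=1/2$. The UAS is then $\Omega(\min\{n^{-1/4},n^{3/4}/T\})$, which is $O(n^{-1/2})$ only if $T=\Omega(n^{5/4})$. $\square$
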